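\documentclass[journal,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,tabularx,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bU}{\mathbb{U}}
\newcommand{\bW}{\mathbb{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}

\title{Limits of Source Coding below Shannon Entropy for Extended Independent Sources under the Nonlinear Expectation Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In classical information theory, an IID source cannot be compressed below its entropy. Under a sublinear expectation, each letter is described by a convex family $\cP$ of distributions, with upper probabilities $V(x)$. Lang, Yang, Zhang and Ma proposed the coding rate $\Gamma_{\min}=\min_{p\in\cP}\sum_xp(x)\log\frac1{V(x)}$ under the minimum error probability criterion, and the largest entropy in $\cP$ under the maximum error probability criterion. Their theorem has no converse, and its boundedness hypothesis holds only when $\cP$ is a singleton. This paper asks how low the two rates can be on a finite alphabet when the expectation factorizes over nonnegative functions of the letters (\textit{extended independence}). We prove that the minimum error rate lies between $\Gamma_{\min}$ and the smallest entropy in $\cP$. Sources that are IID in Peng's sense sit at the upper end. If $\cP$ has nonempty interior, every point of the interval, including $\Gamma_{\min}$, is attained by an exchangeable source that factorizes over any two disjoint sets of letters. For these families we also find the lowest possible rate-distortion function. For the maximum error rate we prove a single-letter lower bound, and attain it when $\cP$ is a Euclidean neighborhood of a convex set and all letter probabilities lie in $(0,1/9)$. Consequently, even the worst-case rate can be smaller than the entropy of every distribution in the family. This cannot happen when $\cP$ is a polytope.
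\end{abstract}

\section{Introduction}

\subsection{Beyond the Entropies of the Family}

Shannon's source coding theorem assumes that each letter has one distribution and that the letters are independent. Nonlinear expectation theory \cite{peng} replaces the distribution by a family. A sublinear expectation $\E$ sees only the closed convex hull of this family, which we denote by $\cP$. Put
\begin{equation}
V(x)=\max_{p\in\cP}p(x),\qquad L(p)=\sum_xp(x)\log\frac1{V(x)},\qquad \Gamma_{\min}=\min_{p\in\cP}L(p),
\end{equation}
and let $H_{\min}$ and $H_{\max}$ be the smallest and largest Shannon entropies in $\cP$.

Lang, Yang, Zhang and Ma \cite[Theorem 3]{lang} (see also \cite{langlong}) give two achievable rates for IID sources in this setting. If the error must be small under every measure, their rate is the nonlinear information entropy, which equals $H_{\max}$ for a convex family. If the error must be small under at least one measure, their rate is $\Gamma_{\min}$. The second rate is the striking one. Indeed, $\Gamma_{\min}<H_{\min}$ whenever $\cP$ has more than one member and all members have full support.

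However, their theorem assumes that $\sum_{x^n}V(x^n)$ is bounded in $n$. For independent letters this sum equals $(\sum_xV(x))^n$, which is bounded only if $\cP$ is a singleton. The theorem therefore leaves open whether distributional uncertainty ever permits compression below $H_{\min}$. It also does not say how far either rate could be lowered.

We show that the answers depend on the meaning of independence. Under Peng's definition, which is the one adopted in \cite{langlong}, the two rates are exactly $H_{\min}$ and $H_{\max}$. The formula $\Gamma_{\min}$ comes instead from the product rule $V(x^n)=\prod_iV(x_i)$. This rule holds in the larger class of \textit{extended independent} sources \cite{cwl,zhang}, for which $\E\prod_i\phi_i(X_i)=\prod_i\E\phi_i(X_i)$ whenever all $\phi_i\ge0$. Let $R_{\min}$ and $R_{\max}$ be the optimal rates under the minimum and maximum error probability criteria, and define
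\begin{equation}
\Gamma_{\max}=\inf_r\max_{p\in\cP}\big[D(p\|r)+L(p)\big],
\end{equation}
where $r$ ranges over distributions of full support. On a finite alphabet we prove the following.
\begin{enumerate}
\item Every extended independent source has $\Gamma_{\min}\le R_{\min}\le H_{\min}$ and $\Gamma_{\max}\le R_{\max}\le H_{\max}$ (Theorem~\ref{thm:bounds}).
\item If $\cP$ has nonempty interior, the possible values of $R_{\min}$ are exactly $[\Gamma_{\min},H_{\min}]$. This remains true for exchangeable sources that obey the product rule for any two disjoint sets of letters. The value $\Gamma_{\min}$ is also attained by a stationary source in which any $\ell$ letters are IID in Peng's sense, for any prescribed $\ell$. The lower end extends to an exact rate-distortion function (Theorem~\ref{thm:min}).
\item If $\cP$ is a polytope, then always $R_{\max}=H_{\max}$ (Theorem~\ref{thm:rigid}). If $\cP$ is a Euclidean neighborhood of a convex set, with all letter probabilities in $(0,1/9)$, then some extended independent source has $R_{\max}=\Gamma_{\max}$ (Theorem~\ref{thm:max}). This value can be smaller than $H_{\min}$.
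\end{enumerate}

\begin{table}[t]
\centering
\caption{Lossless coding rates under different assumptions on the source.}
\label{tab}
\begin{tabularx}{\textwidth}{|X|l|l|l|}
\hline
\textbf{Assumption} & \textbf{Minimum error} & \textbf{Maximum error} & \textbf{Reference}\\ \hline
Peng IID and uniformly bounded (so $\cP$ is a singleton) & at most $\Gamma_{\min}$ & at most $H_{\max}$ & \cite{lang}\\ \hline
Peng IID & $H_{\min}$ & $H_{\max}$ & \cite{bhlp}, Theorem~\ref{thm:rigid}\\ \hline
Extended independent & in $[\Gamma_{\min},H_{\min}]$ & in $[\Gamma_{\max},H_{\max}]$ & Theorem~\ref{thm:bounds}\\ \hline
\quad and $\cP$ a polytope & & $H_{\max}$ & Theorem~\ref{thm:rigid}\\ \hline
\quad and $\cP$ with nonempty interior & whole interval attained & & Theorem~\ref{thm:min}\\ \hline
\quad and $\cP$ rounded, probabilities in $(0,1/9)$ & whole interval attained & $\Gamma_{\max}$ attained & Theorems~\ref{thm:min}, \ref{thm:max}\\ \hline
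\end{tabularx}
\end{table}

\subsection{From Laws of Large Numbers to Coding Limits}

Extended independence was introduced by Chen, Wu and Li \cite{cwl}. Zhang \cite{zhang} proved laws of large numbers for it, and also discussed the stronger product rule between past and future. Related factorization properties are studied for imprecise probabilities in \cite{cmz}. In these laws of large numbers, sample means obey the same bounds as under Peng's independence. Our results show that the coding rates of the two notions nevertheless differ at first order.

The closest coding results concern the worst case. The value $R_{\max}=H_{\max}$ for Peng IID sources follows from the adversarial Stein lemma of Brand\~ao, Harrow, Lee and Peres \cite{bhlp}, and Li \cite{li} solves a related source coding game. Fang, Fawzi and Fawzi \cite{fff} treat permutation invariant sets that are closed under tensor products and have submultiplicative support functions. They show that the classical relative entropy between such sets is additive. These results do not address the minimum error rate, or the worst case without closure under products. Table~\ref{tab} summarizes the comparison.

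Our constructions begin with a sparse random measure that imitates a product measure on product test functions. This idea is familiar from soft covering \cite{hv} and from pseudorandomness for combinatorial rectangles \cite{eglnv}. It yields only approximate inequalities, whereas independence is a system of exact identities. The main work of this paper is to make the identities exact without losing rate.

\section{Basic Notions of Independence and Coding under Sublinear Expectation}

The alphabet $\cX$ has finite size $k\ge2$, and logarithms are natural. For a signed measure $P$ we write $Pf=\sum_xP(x)f(x)$.

A sublinear expectation is a monotone, constant preserving, subadditive and positively homogeneous functional \cite{peng}. A law $P$ on a finite set is \textit{dominated} by $\E$ if $Pf\le\E f$ for all $f$. By the Hahn--Banach theorem, $\E f$ is the maximum of $Pf$ over the dominated laws. If $\E$ is the supremum over a set of laws, the dominated laws form the closed convex hull of that set.

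A \textit{source with family $\cP$} is a sequence $X_1,X_2,\dots$ such that $\E\phi(X_i)=\max_{p\in\cP}p\phi$ for all $i$ and $\phi$. We abbreviate this number to $\E\phi$. The set $\cP$ is compact and convex, and letters with $V(x)=0$ are discarded. For $A\subset\cX^n$ let $V(A)=\E1_A(X^n)$ and $v(A)=1-V(A^c)$.

\begin{definition}
A source is
\begin{enumerate}
\item \textit{extended independent} if $\E\prod_{i\le n}\phi_i(X_i)=\prod_{i\le n}\E\phi_i$ for all $n$ and all $\phi_i\ge0$;
\item \textit{block independent} if $\E[f(X_I)g(X_J)]=\E f(X_I)\,\E g(X_J)$ for all disjoint finite sets $I,J$ and all $f,g\ge0$;
\item \textit{Peng IID} if $\E f(X^n)=\E\big[\E[f(x,X_n)]_{x=X^{n-1}}\big]$ for all $n$ and $f$.
\end{enumerate}
It is \textit{exchangeable} if $\E$ is invariant under finite permutations of the letters, and \textit{stationary} if $\E$ is invariant under the shift.
\end{definition}

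Property 3) implies 2), which implies 1). All three reduce to ordinary independence when $\E$ is linear.

To construct a source it suffices to give consistent sublinear expectations on the sets $\cX^n$. Each dominated law extends by one letter by the Hahn--Banach theorem, and hence to $\cX^{\mathbb N}$. So $\E$ is represented by the weakly compact family of all Borel laws with dominated marginals.

We identify a lossless code with the set $A_n\subset\cX^n$ of correctly decoded words.

\begin{definition}
$R_{\min}$ is the infimum of the rates $R$ for which there are codes with $|A_n|\le e^{nR}$ and $\liminf_nv(A_n^c)=0$. The rate $R_{\max}$ is defined in the same way with $V$ in place of $v$.

For a finite set $\cY$ and a distortion measure $d:\cX\times\cY\to[0,\infty)$, let $d_n$ be the average distortion per letter. Then $R_{\min}(\beta)$ is the infimum of the rates $R$ such that, for every $\delta>0$, there are codebooks $C_n\subset\cY^n$ with $|C_n|\le e^{nR}$ and
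\begin{equation}\label{eq:success}
\limsup_n V\Big(\min_{y^n\in C_n}d_n(X^n,y^n)\le\beta+\delta\Big)=1.
\end{equation}
\end{definition}

As in \cite{lang}, success along a subsequence is enough, although the codes below work for all large $n$. For the Hamming distortion $R_{\min}(0)=R_{\min}$, since the exponential growth rate of a Hamming ball of radius $\delta n$ vanishes as $\delta\to0$.

We use the method of types \cite{ck} and three other standard facts.
\begin{itemize}
\item Every extreme point of a compact convex set in $\mathbb R^k$ is a limit of exposed points, that is, of unique maximizers of linear functions (Straszewicz \cite[Theorem 18.6]{rock}).
\item For a separately continuous concave-convex function on a product of convex sets, one of them compact, $\sup\inf=\inf\sup$ \cite{sion}.
\item Halfspaces cut at most $(N+1)^{m+1}$ different subsets out of $N$ points in $\mathbb R^m$ \cite{sauer}.
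\end{itemize}
Both constructions rely on the following form of random sampling.

\begin{lemma}\label{lem:sample}
Fix $\delta>0$. For each $n$, take $B=B_n\ge1$ and a set of $e^{O(n^3)}$ functions $Z$ on a probability space, each with $|Z|\le B$ and $EZ^2\le B$. Let $M=\lceil Be^{3\delta n}\rceil$. For large $n$ there are points $\xi_1,\dots,\xi_M$ such that every $Z$ in the set satisfies $|\frac1M\sum_jZ(\xi_j)-EZ|\le\frac12e^{-\delta n}$.
\end{lemma}

\textit{Proof}: Draw the points independently. By Bernstein's inequality, a deviation larger than $t\le1$ has probability at most $2\exp(-Mt^2/(4B))$. For $t=\frac12e^{-\delta n}$ this is at most $2\exp(-e^{\delta n}/16)$, so a union bound applies. $\hfill\blacksquare$

\section{Characterization of the Possible Coding Rates}

Let $D(q\|\cP)=\min_{p\in\cP}D(q\|p)$. This is finite because $\cP$ contains a law of full support. For a law $\tau$ on $\cX\times\cY$, with marginals $\tau_X,\tau_Y$ and conditional laws $\tau_y$ on $\cX$, define
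\begin{equation}
\Psi(\tau)=\sum_y\tau_Y(y)D(\tau_y\|\cP),\qquad
\Gamma(\beta)=\min\{\Psi(\tau):\tau_X\in\cP,\ \tau d\le\beta\},
\end{equation}
where $\min\emptyset=\infty$. The function $\Psi$ is lower semicontinuous, being a minimum of relative entropies over a compact set of parameters. If $\cP$ is a singleton, $\Gamma(\beta)$ is Shannon's rate-distortion function. For the Hamming distortion $\Gamma(0)=\Gamma_{\min}$, because the point mass at $x$ has divergence $\log\frac1{V(x)}$ from $\cP$.

In the next two lemmas the source is extended independent.

\begin{lemma}\label{lem:type}
For any $y^n\in\cY^n$, the set of words having joint type $\tau$ with $y^n$ has upper probability at most $e^{-n\Psi(\tau)}$. In particular, the words of type $q$ have upper probability at most $e^{-nD(q\|\cP)}$.
\end{lemma}

\textit{Proof}: Let $p_y\in\cP$ attain $D(\tau_y\|\cP)$. Put $\phi_y=\tau_y/p_y$ on the support of $\tau_y$, and $\phi_y=0$ elsewhere. For $p\in\cP$, the derivative of $D(\tau_y\|(1-t)p_y+tp)$ at $t=0$ is $1-p\phi_y$, and it is nonnegative. Thus $\E\phi_y\le1$, and so $\E\prod_i\phi_{y_i}(X_i)\le1$. On the set in question the product equals $e^{n\Psi(\tau)}$. The last claim is the case $|\cY|=1$. $\hfill\blacksquare$

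The next proof adapts the exponential moment argument of \cite[Theorem 4.1]{zhang}.

\begin{lemma}\label{lem:exposed}
Let $\nu$ be a law whose support $\mathcal U$ is a finite set of exposed points of $\cP$, and put $\tau(x,u)=\nu(u)u(x)$. For $u^n\in\mathcal U^n$, let $T_\delta(u^n)$ be the set of words whose joint type with $u^n$ is within $\delta>0$ of $\tau$. If the types of $u^n$ tend to $\nu$, then $V(T_\delta(u^n))\to1$.
\end{lemma}

\textit{Proof}: Choose $\psi_u$ so that $u$ is the unique maximizer of $p\psi_u$ over $\cP$ and $\E\psi_u=0$. Put $Z_n=\frac1n\sum_i\psi_{u_i}(X_i)$. Since $\E e^{\psi_u/n}=1+O(n^{-2})$, the product rule gives $\E e^{Z_n}\to1$. Let $P_n$ be a dominated law attaining $\E e^{Z_n}$.

Let $\tau'$ be a subsequential limit in distribution of the joint type under $P_n$. Its second marginal is $\nu$. By Lemma~\ref{lem:type}, almost surely $\Psi(\tau')=0$, so $\tau'_u\in\cP$ for all $u$. The corresponding limit of $Z_n$ is $Z=\sum_u\nu(u)\tau'_u\psi_u\le0$, and $Ee^Z=1$. Hence $Z=0$ almost surely, which forces $\tau'=\tau$. Therefore $P_n(T_\delta(u^n))\to1$. $\hfill\blacksquare$

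\begin{theorem}\label{thm:bounds}
Every extended independent source with family $\cP$ satisfies:
\begin{enumerate}
\item $R_{\min}(\beta)\ge\Gamma(\beta)$. At any rate $R<\Gamma(\beta)$, the upper probability in \eqref{eq:success} tends to zero exponentially for some $\delta>0$;
\item $\Gamma_{\min}\le R_{\min}\le H_{\min}$;
\item $\Gamma_{\max}\le R_{\max}\le H_{\max}$.
\end{enumerate}
\end{theorem}

\textit{Proof}: For 1), let $R<\Gamma(\beta)$. By compactness and lower semicontinuity, there is $\delta>0$ such that every $\tau$ with $\tau d\le\beta+\delta$ has $D(\tau_X\|\cP)\ge\delta$ or $\Psi(\tau)\ge R+\delta$. Apply Lemma~\ref{lem:type}, summing over types in the first case, and over joint types and codewords in the second. The upper probability of success is at most $2(n+1)^{k|\cY|}e^{-\delta n}$.

For 2), the lower bound is the Hamming case of 1). Lemma~\ref{lem:exposed} with $\nu$ a point mass gives $R_{\min}\le H(u)$ for every exposed point $u$. The concave function $H$ attains its minimum at an extreme point, so Straszewicz's theorem gives the upper bound.

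For 3), encode the words whose type $q$ has $D(q\|\cP)<\delta$. By Lemma~\ref{lem:type} the maximum error vanishes, and letting $\delta\to0$ gives the upper bound.

For the lower bound, take $\nu$ and $\tau$ as in Lemma~\ref{lem:exposed}, and types $\nu_n\to\nu$. Let $\iota=H(\tau_X)-\sum_u\nu(u)H(u)$ be the mutual information of $\tau$. In this paragraph $o(1)$ vanishes as $n\to\infty$ and then $\delta\to0$. Suppose that $V(A_n^c)\le1/2$ and $n$ is large. Lemma~\ref{lem:exposed}, applied to the worst word of each type class, gives $V(A_n\cap T_\delta(u^n))\ge1/4$ for every $u^n$ of type $\nu_n$. Each word in $T_\delta(u^n)$ has upper probability $\prod_iV(x_i)\le e^{-n(L(\tau_X)-o(1))}$. Hence
\[
|A_n\cap T_\delta(u^n)|\ge e^{n(L(\tau_X)-o(1))}.
\]
On the other hand, a fixed word lies in $T_\delta(u^n)$ for at most a fraction $e^{-n(\iota-o(1))}$ of the words $u^n$ of type $\nu_n$. Averaging over $u^n$ gives
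\[
R_{\max}\ge\iota+L(\tau_X)=\inf_r\int\big[D(u\|r)+L(u)\big]\,d\nu(u).
\]
The middle expression is weakly continuous in $\nu$. So the bound holds for every law $\nu$ on the closure of the set of exposed points. Take the supremum over $\nu$ and exchange it with the infimum, as in the redundancy-capacity theorem \cite{dlg}. The integrand is convex in $u$, so by Straszewicz's theorem its maximum over this closure equals its maximum over $\cP$. The result is $\Gamma_{\max}$. $\hfill\blacksquare$

Before showing that the lower bounds can be reached, we record the cases in which the entropy bounds cannot be improved.

\begin{theorem}\label{thm:rigid}
\begin{enumerate}
\item A Peng IID source has $R_{\min}=H_{\min}$ and $R_{\max}=H_{\max}$.
\item An extended independent source has $R_{\max}=H_{\max}$ if $\cP$ is a polytope, or if the source is exchangeable.
\end{enumerate}
\end{theorem}

\textit{Proof}: For 1), the function $1_{\{X^{i-1}=x^{i-1}\}}(\phi(X_i)-\E\phi)$ has sublinear expectation zero. So under any dominated law $P$, the conditional law of $X_i$ given the past lies in $\cP$. The chain rule gives $H(P)\ge nH_{\min}$. Fano's inequality
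\begin{equation}\label{eq:fano}
H(P)\le\log2+\log|A_n|+P(A_n^c)\,n\log k
\end{equation}
then gives $R_{\min}\ge H_{\min}$. Every IID law $p^n$ with $p\in\cP$ is dominated, so \eqref{eq:fano} also gives $R_{\max}\ge H_{\max}$.

For 2), first let $\cP$ be a polytope, and let $p_1,\dots,p_n$ be vertices. The positive functions $\phi$ with $\E\phi=p_i\phi$ contain an open set, and hence a basis $\phi_{i1},\dots,\phi_{ik}$ of $\mathbb R^{\cX}$. Let $P$ be a dominated law attaining $\E\prod_i\sum_j\phi_{ij}(X_i)$. For each $(j_1,\dots,j_n)$ we have $P\prod_i\phi_{ij_i}\le\prod_ip_i\phi_{ij_i}$. By the product rule, the sum of these inequalities is an equality. So each of them is an equality, and $P=p_1\otimes\dots\otimes p_n$. By convexity every $p^n$ with $p\in\cP$ is dominated, and we conclude as in 1).

Now let the source be exchangeable. Let $\alpha(x^n)$ be the fraction of the type class of $x^n$ that lies in $A_n$. Averaging over permutations gives $\E[1-\alpha]\le V(A_n^c)$. If $V(A_n^c)\le1/4$, then $V(\alpha<1/2)\le1/2$. For large $n$, the set $T_\delta(u^n)$ of Lemma~\ref{lem:exposed} therefore contains a word with $\alpha\ge1/2$. Letting $\delta\to0$ gives $R_{\max}\ge H(\tau_X)$, and the mixtures $\tau_X$ are dense in $\cP$. $\hfill\blacksquare$

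In particular, when $\Gamma_{\min}<H_{\min}$, the boundedness hypothesis cannot be deleted from \cite[Theorem 3]{lang} as long as Peng's independence is kept.

\section{Nonlinear Source Coding Theorems}

\subsection{The Minimum Error Probability Criterion}

Interiors are taken in the hyperplane $\sum_xp(x)=1$. Every binary family other than a singleton has nonempty interior.

\begin{theorem}\label{thm:min}
Suppose that $\cP$ has nonempty interior. Then:
\begin{enumerate}
\item There is an exchangeable block independent source with family $\cP$ such that $R_{\min}(\beta)=\Gamma(\beta)$ for all $\cY$, $d$ and $\beta$. In particular, $R_{\min}=\Gamma_{\min}$.
\item Every number in $[\Gamma_{\min},H_{\min}]$ is the rate $R_{\min}$ of an exchangeable block independent source with family $\cP$.
\item For every $\ell\ge1$, there is a stationary extended independent source with family $\cP$ and $R_{\min}=\Gamma_{\min}$ in which any $\ell$ letters, taken in their natural order, are Peng IID.
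\end{enumerate}
\end{theorem}

\textit{Proof}: We first build sources that dominate every law close to an IID law in a suitable weak norm. We then find such a law that is compressible.

\textit{Step 1: the norms.} Fix $\ell\ge1$. For a finite set $I$ and $F:\cX^I\to\mathbb R$, let
\[
\bS_IF=\max_{q_i\in\cP}\Big(\bigotimes_{i\in I}q_i\Big)F,\qquad \|F\|=\bS_I|F|.
\]
This norm is multiplicative on products of functions of disjoint sets of coordinates.

Fix an interior point $p$ of $\cP$, and write $\bar F=p^{\otimes I}F$ and $F_0=F-\bar F$. The law $p$ is a strictly positive mixture of $k$ linearly independent members of $\cP$. So $p^{\otimes I}$ is a strictly positive mixture of their products, which form a basis. It follows that $\bS_IF_0>0$ whenever $F_0\ne0$. By compactness there is $\eta=\eta(p,\ell)\in(0,1)$ with
\begin{equation}\label{eq:eta}
\bS_IF\ge\bar F+\eta\|F_0\|\qquad\text{whenever }|I|\le\ell.
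\end{equation}

Fix an integer $b\ge\ell$. An \textit{atom} on $I$ is a product $\prod_jG_j(x_{K_j})$, where the sets $K_j$ partition $I$, $|K_j|\le b$ and $\|G_j\|\le1$. Let $\pi(F)$ be the infimum of $\sum_j|c_j|$ over all expansions $F=\sum_jc_j\psi_j$ into atoms. For functions of disjoint sets of coordinates, $\pi(FG)\le\pi(F)\pi(G)$. Also $\pi(1)\le1$, and $\pi(F)\le\|F\|$ if $|I|\le b$. Put $\eta_m=\eta^{\max(1,m/b)}$ and
\begin{equation}\label{eq:Phi}
\Phi_I(F)=\max\big\{\bS_IF,\ \bar F+\eta_{|I|}\pi(F_0)\big\},\qquad
\bU_I^{p,b}f=\inf_{F\ge f}\Phi_I(F).
\end{equation}
The functional $\Phi_I$ is subadditive, positively homogeneous, constant preserving and at least $\bS_I$. Hence $\bU_I^{p,b}$ is a sublinear expectation, and it is at least $\bS_I$. By \eqref{eq:eta} it equals $\bS_I$ when $|I|\le\ell$. It dominates every law $P$ that satisfies $PF\le\Phi_I(F)$ for all $F$.

\textit{Step 2: submultiplicativity.} We claim that, for disjoint nonempty $I,J$ and nonnegative functions $f$ of $x_I$ and $g$ of $x_J$,
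\begin{equation}\label{eq:sub}
\bU_{I\cup J}^{p,b}(fg)\le\bU_I^{p,b}f\cdot\bU_J^{p,b}g .
\end{equation}
Let $F\ge f$ and $G\ge g$. Then $F,G\ge0$ and $FG\ge fg$, so it suffices to show $\Phi_{I\cup J}(FG)\le\Phi_I(F)\Phi_J(G)$. The first term of \eqref{eq:Phi} is multiplicative. For the second term, assume $|J|\le|I|$ and put $m=|I|+|J|$. We have
\begin{equation}\label{eq:key}
\eta_m\pi(G)\le\eta_{|I|}\Phi_J(G).
\end{equation}
Indeed, if $|J|\le b$, then $\pi(G)\le\|G\|=\bS_JG$, because $G\ge0$. If $|J|>b$, then $\eta_m=\eta_{|I|}\eta_{|J|}$ and $\eta_{|J|}\pi(G)\le\bar G+\eta_{|J|}\pi(G_0)$. Since $(FG)_0=\bar FG_0+F_0G$, inequality \eqref{eq:key} gives
\begin{align*}
\bar F\bar G+\eta_m\pi((FG)_0)
&\le\bar F\big(\bar G+\eta_{|J|}\pi(G_0)\big)+\eta_m\pi(F_0)\pi(G)\\
&\le\big(\bar F+\eta_{|I|}\pi(F_0)\big)\Phi_J(G)\le\Phi_I(F)\Phi_J(G).
\end{align*}

For $\lambda\in[0,1]$ define the sublinear expectation
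\[
\bW_I^\lambda f=\max\Big\{\bS_If,\ \sup_{p,b}\big[(1-\lambda^{|I|})p^{\otimes I}f+\lambda^{|I|}\bU_I^{p,b}f\big]\Big\},
\]
where $p$ ranges over the interior of $\cP$ and $b\ge\ell$. It equals $\bS_I$ for $|I|\le\ell$, and it also satisfies \eqref{eq:sub}. To see this, put $s=\lambda^{|I|}$, $t=\lambda^{|J|}$, $\bU_I^{p,b}f=\bar f+a$ and $\bU_J^{p,b}g=\bar g+a'$. Then $a,a'\ge0$, and
\[
(1-st)\bar f\bar g+st(\bar f+a)(\bar g+a')\le(\bar f+sa)(\bar g+ta').
\]
Taking suprema preserves the inequality.

\textit{Step 3: exact independence.} Define
\begin{equation}\label{eq:source}
\E_I^\lambda f=\max_{(K_1,\dots,K_j)}\bW_{K_1}^\lambda\cdots\bW_{K_j}^\lambda f,
\end{equation}
where the maximum is over all ordered partitions of $I$. Each $\bW_K^\lambda$ acts on the coordinates in $K$ with the others held fixed, and $\bW_\emptyset^\lambda$ is the identity.

Let $f,g$ be as in \eqref{eq:sub}, and take an ordered partition of $I\cup J$. By Step 2,
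\[
\bW_{K_j}^\lambda(fg)\le\big(\bW_{K_j\cap I}^\lambda f\big)\big(\bW_{K_j\cap J}^\lambda g\big).
\]
The right side is again a product of nonnegative functions of disjoint sets of coordinates. Iterating gives $\E_{I\cup J}^\lambda(fg)\le\E_I^\lambda f\cdot\E_J^\lambda g$. Concatenating optimal partitions for $f$ and $g$ gives the reverse inequality. Taking $g=1$ and adding constants to $f$ shows that the $\E_I^\lambda$ are consistent. They therefore define an exchangeable block independent source $\E^\lambda$ with family $\cP$.

\textit{Step 4: a compressible law.} For 1), take $\lambda=1$. By Theorem~\ref{thm:bounds} only achievability is needed, and we may assume $\Gamma(\beta)<\infty$. Let $\tau$ attain $\Gamma(\beta)$. Replace each $\tau_y$ by $(1-s)\tau_y+sp^\circ$, where $p^\circ$ is interior and $s>0$ is small. By convexity this does not increase $\Psi$, and it changes the distortion by $O(s)$. So it suffices to achieve rate $\Psi(\tau)+5\delta$ at distortion $\tau d+\delta$, for every $\delta>0$, when $p=\tau_X$ is interior.

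Choose $b\ge\ell$ with $\eta^{1/b}>e^{-\delta}$. Let $p_y\in\cP$ attain $D(\tau_y\|\cP)$, and put $B=e^{n(\Psi(\tau)+\delta)}$. Let $\mu_{y^n}$ be the restriction of $\bigotimes_i\tau_{y_i}$ to the words with
\[
\prod_i\tau_{y_i}(x_i)\le B\prod_ip_{y_i}(x_i),\qquad d_n(x^n,y^n)\le\tau d+\delta .
\]
Let $\bar\mu$ be the average of $\mu_{Y^n}$ over $Y^n\sim\tau_Y^n$. Then $\bar\mu\le p^n$, and the total mass $\bar\mu1$ tends to one by the classical law of large numbers. For an atom $\psi$ on $\{1,\dots,n\}$, the variable $Z=\mu_{Y^n}\psi$ satisfies $|Z|\le B\|\psi\|\le B$ and $E|Z|\le p^n|\psi|\le1$. Hence $EZ^2\le B$.

For each $K$ with $|K|\le b$, choose a $\frac1{2n}$-net of the unit ball of $(\mathbb R^{\cX^K},\|\cdot\|)$ with at most $(1+4n)^{k^b}$ points. At most $n^n(1+4n)^{nk^b}$ atoms have all their factors in these nets. Apply Lemma~\ref{lem:sample} to them. It gives a codebook $\xi_1,\dots,\xi_M\in\cY^n$ with $M\le e^{n(\Psi(\tau)+5\delta)}$. Put
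\[
\mu=\frac1M\sum_j\mu_{\xi_j},\qquad\Delta=\mu-\bar\mu,
\]
and let $S$ be the maximum of $|\Delta\psi|$ over all atoms. Replacing the factors of an atom by net points one at a time gives $S\le\frac12e^{-\delta n}+n\cdot\frac1{2n}S$. Thus $S\le e^{-\delta n}$, and $|\Delta F|\le e^{-\delta n}\pi(F)$ for all $F$.

Since $p^n+\Delta\ge\mu\ge0$, the measure $P=(p^n+\Delta)/(1+\Delta1)$ is a law. For large $n$ and all $F$,
\[
PF-\bar F=\frac{\Delta F_0}{1+\Delta1}\le2e^{-\delta n}\pi(F_0)\le\eta_n\pi(F_0).
\]
So $P$ is dominated by $\bU^{p,b}$, and hence by $\E^1$. Under $P$, the codebook achieves distortion $\tau d+\delta$ with probability at least $\mu1/(1+\Delta1)$, which tends to one. This proves 1).

\textit{Step 5: intermediate rates.} For 2), let $h_m(\lambda)$ be the minimum of $H(P)/m$ over the laws dominated by $\bW^\lambda_{\{1,\dots,m\}}$, and put $h=\inf_mh_m$. We claim that $\E^\lambda$ has $R_{\min}=h(\lambda)$.

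Products of independent copies of a minimizing block law are dominated by $\E^\lambda$. So Shannon's theorem gives $R_{\min}\le h(\lambda)$. Conversely, a law $P$ on $\cX^n$ dominated by \eqref{eq:source} is a mixture of laws, each dominated by one iterated expectation. For such a law, the conditional law of each block given the earlier blocks is dominated by $\bW^\lambda$, as in the proof of Theorem~\ref{thm:rigid}. The chain rule and concavity give $H(P)\ge nh(\lambda)$, and \eqref{eq:fano} proves the claim.

By concavity, $mh_m(\lambda)$ is the infimum of $H$ over the products of members of $\cP$ and the mixtures $(1-\lambda^m)p^m+\lambda^mP$, where $P$ is dominated by $\bU^{p,b}$. Since $H$ is uniformly continuous, $h_m$ is continuous. Moreover,
\[
(1-\lambda^m)H_{\min}\le h_m(\lambda)\le H_{\min}.
\]
So $\min_{m\le N}h_m$ is within $\lambda^NH_{\min}$ of $h$, and $h$ is continuous on $[0,1)$. It is also continuous at $1$, because it is upper semicontinuous and $h\ge\Gamma_{\min}=h(1)$. As $h(0)=H_{\min}$, the intermediate value theorem proves 2).

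\textit{Step 6: agreement with Peng's model.} For 3), take $\lambda=1$, and allow in \eqref{eq:source} only partitions with $K_1<\dots<K_j$. Call the result $\E'_I$. The upper bound of Step 3 still holds for all disjoint $I,J$, and equality holds when $I<J$. The expectations $\E'_I$ for intervals $I$ thus define a stationary extended independent source with family $\cP$. It dominates the law of Step 4, so $R_{\min}=\Gamma_{\min}$.

Let $|I|\le\ell$. The partition into singletons shows that the marginal of this source on $I$ is at least the Peng IID expectation. The upper bound with $g=1$ shows that the marginal is at most $\E'_I$. Finally, $\E'_I$ is at most the Peng IID expectation, because the same is true of $\bW^1_K=\bS_K$ on each $K\subset I$. $\hfill\blacksquare$

\subsection{The Maximum Error Probability Criterion}

To lower $R_{\min}$ it was enough to add compressible laws to the source. To lower $R_{\max}$, we must replace the product laws that normally attain $\E\prod_i\phi_i(X_i)$, and all their replacements must be concentrated on one small set. By Theorem~\ref{thm:rigid} this is impossible for polytopes. We show that it can be done when the corners are rounded.

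Call $\cP$ \textit{rounded} if $\cP=\cP_0+\rho\mathcal B$, where $\cP_0$ is a compact convex set of laws, $\rho>0$, and $\mathcal B=\{z\in\mathbb R^{\cX}:\sum_xz(x)=0,\ |z|_2\le1\}$. Such a family arises when distributions are known only up to a Euclidean error $\rho$.

\begin{theorem}\label{thm:max}
Suppose that $\cP$ is rounded, and that $0<p(x)<1/9$ for all $p\in\cP$ and $x\in\cX$. Then there is an extended independent source with family $\cP$ and $R_{\max}=\Gamma_{\max}$.
\end{theorem}

\textit{Proof}: Let $\sigma=\min_{p\in\cP,x}p(x)>0$. As before, $\|\phi\|=\E|\phi|$. Fix $R>\Gamma_{\max}$. Choose $r$ of full support and $\delta>0$ such that $D(p\|r)+L(p)\le R-5\delta$ for all $p\in\cP$.

\textit{Step 1: one letter.} For each unit vector $z\in\mathcal B$, choose $q_z\in\cP$ maximizing $p\mapsto pz$. Then $q_z-\rho z\in\cP_0$. Put $N_z=\operatorname{span}(1,z)$. Every function $\phi$ has the form $a+a'z$ for some such $z$ and some $a'\ge0$. For that $z$ we have $\phi\in N_z$ and $\E\phi=q_z\phi$.

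Now let $z$ be arbitrary, and let $\phi\ge0$ satisfy $\E\phi=1$. Let $\phi^\circ$ be the component of $\phi$ orthogonal to the constants, and let $w$ be its component orthogonal to $N_z$. Since $\cP$ contains $q_z-\rho z+\rho\mathcal B$,
\begin{equation}\label{eq:curv}
1-q_z\phi\ge\rho\big(|\phi^\circ|_2-\langle z,\phi^\circ\rangle\big)\ge\gamma\|w\|^2,\qquad\gamma=\rho\sigma/2.
\end{equation}
The last step uses $|\phi^\circ|_2^2-\langle z,\phi^\circ\rangle^2=|w|_2^2\ge\|w\|^2$ and $|\phi^\circ|_2\le\sum_x\phi(x)\le1/\sigma$.

We also need a projection onto $N_z$ whose size is bounded on average. Put
\[
c=\frac{z-q_zz}{q_z|z-q_zz|},\qquad s=\operatorname{sgn}c-q_z(\operatorname{sgn}c),\qquad
\Lambda_z\phi=q_z\phi+q_z(s\phi)\,c .
\]
Then $\Lambda_z1=1$ and $\Lambda_zc=c$, so $\Lambda_z$ fixes $N_z$. For a letter $x$ we have $\Lambda_z1_x=q_z(x)(1+s(x)c)$, and $|s|\le2$. Thus the function $\kappa_z=1+2|c|$ satisfies
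\begin{equation}\label{eq:kappa}
q_z\kappa_z=3,\qquad|\Lambda_z1_x|\le q_z(x)\kappa_z,\qquad1_x\le q_z(x)\kappa_z/\sigma .
\end{equation}

\textit{Step 2: one codebook for all directions.} For $z^n=(z_1,\dots,z_n)$, write $q_i,N_i,\Lambda_i,\kappa_i$ for the objects attached to $z_i$, and put $q=\bigotimes_iq_i$. Write $V(x^n)=\prod_iV(x_i)$, and let $B=e^{n(R-4\delta)}$. Define
\[
T=\Big\{x^n:\ q(x^n)\le B\,r^n(x^n)V(x^n),\ \ \prod_i\kappa_i(x_i)\le n3^n\Big\}.
\]
Under $q$, the variables $\log\frac{q_i}{rV}(X_i)$ are independent and uniformly bounded, with means at most $R-5\delta$. By the inequalities of Chebyshev and Markov, $q(T)\to1$ uniformly in $z^n$.

Call a product $\phi=\prod_i\phi_i(x_i)$ a \textit{test} for $z^n$ if either (a) $\|\phi_i\|\le1$ for all $i$, or (b) $|\phi_i|\le\kappa_i$ for all $i$. For large $n$, every test satisfies
\begin{equation}\label{eq:test}
\max_{x^n\in T}V(x^n)|\phi(x^n)|\cdot\max\{1,q|\phi|\}\le1 .
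\end{equation}
In case (a) both factors are at most one. In case (b) the left side is at most $n(9\max_xV(x))^n$, which tends to zero. By \eqref{eq:test}, the function $Z=(q/r^n)\phi1_T$ satisfies $|Z|\le B$ and $r^n(Z^2)\le B$.

These functions can be reduced to $e^{O(n^3)}$ representatives as follows. Encode each word by its indicator vector in $\mathbb R^{nk}$. Each $T$ is then an intersection of two halfspaces, so there are at most $(k^n+1)^{2(nk+1)}$ sets $T$. The values of the factors $q_i\phi_i/r$ form a point of $[-C,C]^{nk}$, for a constant $C\ge1$. Divide this cube into cells of side $e^{-n^2}$, and keep one $Z$ for each pair of a set $T$ and a cell that occurs. Every $Z$ is uniformly within $nC^ne^{-n^2}$ of a representative.

Apply Lemma~\ref{lem:sample} to the representatives, under the law $r^n$. It gives a set $A_n=\{\xi_1,\dots,\xi_M\}$ of at most $e^{nR}$ words, which does not depend on $z^n$. For each $z^n$, define a measure $\mu$ on $A_n$ and a signed measure $\Delta$ by
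\[
\mu f=\frac1M\sum_j\frac{q(\xi_j)}{r^n(\xi_j)}1_T(\xi_j)f(\xi_j),\qquad\Delta f=\mu f-q(1_Tf).
\]
For large $n$ we have $|\Delta\phi|\le e^{-\delta n}$, for every $z^n$ and every test $\phi$ for $z^n$.

\textit{Step 3: exact correction.} Define the linear operator
\[
\Pi=\sum_{i=1}^n\Lambda_1\otimes\dots\otimes\Lambda_{i-1}\otimes\mathrm{Id}\otimes\Lambda_{i+1}\otimes\dots\otimes\Lambda_n-(n-1)\,\Lambda_1\otimes\dots\otimes\Lambda_n .
\]
It fixes every product $\prod_i\phi_i$ in which at most one factor $\phi_i$ lies outside $N_i$. So the signed measure $\Delta'f=\Delta(f-\Pi f)$ vanishes on all such products, including the constants. By \eqref{eq:kappa} and the tests of kind (b),
\begin{equation}\label{eq:point}
|\Delta(\Pi1_{x^n})|\le\theta\,q(x^n)\quad\text{for all }x^n,\qquad\theta=2ne^{-\delta n}/\sigma .
\end{equation}
Together with the tests of kind (a), this gives, for every product $\phi=\prod_i\phi_i$,
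\begin{equation}\label{eq:prod}
|\Delta'\phi|\le e^{-\delta n}\prod_i\|\phi_i\|+\theta\,q|\phi|\le2\theta\prod_i\|\phi_i\| .
\end{equation}
Take $n$ so large that $\theta<1$, and put $P_{z^n}=q+(1-\theta)\Delta'$. Its total mass is one. By \eqref{eq:point}, $P_{z^n}\ge(1-\theta)(q+\Delta)\ge(1-\theta)\mu\ge0$. So $P_{z^n}$ is a law, and uniformly in $z^n$,
\begin{equation}\label{eq:conc}
P_{z^n}(A_n)\ge(1-\theta)\big(q(T)-e^{-\delta n}\big)\to1.
\end{equation}

\textit{Step 4: the product rule.} Let $\phi=\prod_i\phi_i$ with $\phi_i\ge0$ and $\E\phi_i=1$. We show that $P_{z^n}\phi\le1$ for every $z^n$. Let $w_i$ be the component of $\phi_i$ orthogonal to $N_i$, and put $\omega=\max_i\|w_i\|$. By \eqref{eq:curv}, $q\phi\le1-\gamma\omega^2$. We claim that
\[
|\Delta'\phi|\le4\theta n^2\omega^2 .
\]
If $\omega\ge1/n$, this follows from \eqref{eq:prod}. Otherwise expand $\phi=\prod_i((\phi_i-w_i)+w_i)$. The measure $\Delta'$ vanishes on the terms with fewer than two factors $w_i$. So \eqref{eq:prod} gives
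\[
|\Delta'\phi|\le2\theta\sum_{j\ge2}\binom nj\omega^j(1+\omega)^{n-j}\le2\theta\,e(e-2)n^2\omega^2\le4\theta n^2\omega^2 .
\]
For large $n$ we have $4\theta n^2\le\gamma$, and hence $P_{z^n}\phi\le1$.

Equality holds when each $z_i$ is the direction of $\phi_i$ from Step 1, since then $\Delta'\phi=0$ and $q\phi=1$. Thus the sublinear expectation $\mathbb F_nf=\sup_{z^n}P_{z^n}f$ satisfies $\mathbb F_n\prod_i\phi_i=\prod_i\E\phi_i$ for all $\phi_i\ge0$. By \eqref{eq:conc}, $\mathbb F_n1_{A_n^c}\to0$.

\textit{Step 5: the source.} Let $R$ decrease to $\Gamma_{\max}$ slowly with $n$. We obtain such $\mathbb F_n$ and $A_n$ for all $n\ge n_0$, with $\limsup\frac1n\log|A_n|\le\Gamma_{\max}$. Cut $\mathbb N$ into consecutive blocks of lengths $n_0,n_0+1,\dots$. Let $\E$ be the supremum over all laws under which the blocks are independent and the block of length $n$ has a law dominated by $\mathbb F_n$. By Step 4, this source is extended independent and has family $\cP$.

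The first $N$ letters meet $O(\sqrt N)$ blocks, each of length $O(\sqrt N)$. Call a complete block bad if its content lies outside the corresponding $A_n$. Under each of the above laws, the expected number of letters in bad blocks is at most $\epsilon_NN$, where $\epsilon_N\to0$ does not depend on the law. Encode the words that have at most $\sqrt{\epsilon_N}N$ such letters. By Markov's inequality the maximum error is at most $\sqrt{\epsilon_N}$. The number of encoded words is at most
\[
2^{O(\sqrt N)}\,k^{o(N)}\prod_{\text{complete blocks}}|A_n|\le e^{N(\Gamma_{\max}+o(1))}.
\]
So $R_{\max}\le\Gamma_{\max}$, and Theorem~\ref{thm:bounds} gives equality. $\hfill\blacksquare$

\section{Examples of Bernoulli Type and Ball Type Sources}

Rates in this section are in bits.

Consider first the symmetric case of the Bernoulli family in \cite{lang}, where the probability of the letter $0$ lies in $[\frac12-\epsilon,\frac12+\epsilon]$. Let $h_2$ be the binary entropy. By Theorems~\ref{thm:bounds} and~\ref{thm:min}, the minimum error rates of block independent sources with this family fill exactly the interval
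\[
\big[\,1-\log_2(1+2\epsilon),\ h_2(\tfrac12+\epsilon)\,\big].
\]
For $\epsilon=0.03$ this is approximately $[0.916,\,0.997]$. The saving over one bit is of order $\epsilon^2$ for the Peng IID source, and of order $\epsilon$ at the lower end. The family is a segment, so the maximum error rate is always one bit.

When $\frac12+\epsilon=2^{-1/2}$, an extended independent source at the lower end can be written down directly. Any $\phi\ge0$ equals $a+a'1_x$ with $a,a'\ge0$. Its root mean square under the uniform law is therefore at most $a+2^{-1/2}a'=\E\phi$. By the Cauchy--Schwarz inequality, the law $P$ of one fair bit written twice satisfies $P(\phi\otimes\psi)\le\E\phi\,\E\psi$ for $\phi,\psi\ge0$. Let successive pairs of letters be independent, each having either this law or a product of two members of $\cP$. The resulting source has $R_{\min}=\Gamma_{\min}=\frac12$, while $H_{\min}\approx0.872$.

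Finally, let $\cP$ be the Euclidean ball of radius $\rho=0.02$ around the uniform law on $k=16$ letters. All letter probabilities lie between $0.043$ and $V(x)=\frac1k+\rho\sqrt{1-1/k}\approx0.0819$, so Theorem~\ref{thm:max} applies. For the uniform law $r$ and every $p\in\cP$, we have $D(p\|r)\le\log_2(1+k\rho^2)<0.0093$. Also $L(p)=\log_2\frac1{V(x)}<3.6107$. Hence
\[
\Gamma_{\max}<3.62<3.99<H_{\min}<H_{\max}=4 .
\]
This family contains the uniform law, and its nonlinear information entropy is four bits. Yet for the source of Theorem~\ref{thm:max}, one sequence of codes of rate $3.62$ has error tending to zero uniformly over all the underlying measures.

\section{Conclusion}

We have bounded both lossless coding rates of every extended independent source on a finite alphabet. When the family has nonempty interior, the rate $\Gamma_{\min}$ proposed in \cite{lang} is exactly the lowest minimum error rate that the product rule allows. Peng IID sources do not reach it unless it equals $H_{\min}$. Under the maximum error probability criterion, the nonlinear information entropy is optimal for polytopes and for exchangeable sources. For rounded families with letter probabilities in $(0,1/9)$, it can be lowered to $\Gamma_{\max}$ and no further.

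Three questions are left open. We do not know whether $\Gamma_{\min}$ is attained for every family with empty interior on three or more letters. We do not know how far the condition $p(x)<1/9$ can be relaxed. We also do not know whether the source of Theorem~\ref{thm:max} can be chosen block independent.

\end{document}
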